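# Collecting community members on every graph, optimally up to constant factors in waste and cut size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A researcher knows a network and a few seed members of a hidden group, and can ask an expert about one node at a time. She wants $t$ more members, or the whole group if it is smaller, with few negative answers. Kloumann and Kleinberg showed that $c$ negative answers suffice for a connected group with $c$ boundary edges. On many graphs far fewer are needed.

We give one randomized algorithm, running in expected polynomial time, that is nearly optimal on each graph separately. Assume that every member is joined to a seed by a path inside the group. For every undirected graph, seed set and target $t$, the algorithm receives at most $K(\mathrm{OPT}+1)$ negative answers in expectation on a group with $c$ boundary edges. Here $K$ is an absolute constant. OPT is the best worst-case expectation of any randomized strategy for the same graph, seeds and target, over groups with at most $Kc$ boundary edges. The algorithm is told neither $c$ nor $t$, and it queries only neighbors of known members. The proof also characterizes OPT combinatorially, up to constant losses of the same kind.

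**Keywords:** Seed set expansion, Membership queries, Active search

## 1. INTRODUCTION

A study of a political movement or a hidden population often starts with a network, a handful of known members, and an expert who can say whether a given person belongs. Kloumann and Kleinberg [15] formalized this as seed set expansion with a membership oracle, and separated it from the problem of identifying the entire group. In identification, every query is a cost. In expansion, a positive answer adds someone to the list, and only the negative answers are *waste*.

They proved that any rule that keeps querying neighbors of known members wastes at most $c$ queries on a connected group with $c$ boundary edges. The star shows that this bound is tight in the worst case. But the bound does not distinguish among such rules, nor does it say whether one should ask about distant nodes in order to learn where the group lies. A question that runs through their paper therefore remains: given the network at hand, how should we search it?

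**The present work: Optimality graph by graph.** We answer this question up to constants, for groups in which every member is connected to a seed within the group. We compare our algorithm with the best strategy designed for the particular graph, seeds, target and boundary size. That strategy may randomize, query anywhere, and compute without limit. Our expected waste is within a constant factor, plus a constant, of its worst-case expected waste, provided that it must handle groups whose boundary is a constant factor larger.

In this sense, leaving the neighborhood of the known members is never necessary. This is a worst-case counterpart to the experiments in [15], where asking about likely members collected more nodes than asking about the decision boundary. The choice among neighbors still matters greatly: PageRank and neighbor counting can waste $c/2$ queries where our algorithm wastes $O(1)$.

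**The present work: Outline of the argument.** We define a combinatorial *obstruction* to efficient search. The algorithm uses maximum flows to choose where to start and a packing of trees to choose where to continue. Whenever it is likely to stall, the corresponding minimum cuts form an obstruction.

Conversely, an obstruction yields a random group on which every strategy wastes many queries. The difficulty here is that connectivity gives information, since a distant positive answer implies that a whole path consists of members. We construct the group by a random process of merging and dying clusters, and show that this information is worth only a constant factor.

## 2. SETUP: COMMUNITIES, WASTE, OBSTRUCTIONS

**Graphs.** Let $G=(V,E)$ be undirected, with $n$ nodes and $m\ge1$ edges. Parallel edges are allowed. Let $\delta(X)$ be the set of edges with exactly one end in $X$, and let $\partial X=|\delta(X)|$. Both $\partial(X\cap Y)$ and $\partial(X\cup Y)$ are at most $\partial X+\partial Y$. For $v\notin A$, put
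$$\kappa_A(v)=\min\{\partial X: v\in X,\ X\cap A=\emptyset\}.$$
By Menger's theorem, this is the largest number of edge-disjoint paths from $A$ to $v$.

**Communities.** Fix a nonempty seed set $S$. A *community* is a set $C\supseteq S$ in which every node is joined to $S$ by a path inside $C$. If $G[S]$ is connected, for instance if there is one seed, this is exactly the assumption in [15] that $C$ is connected. Otherwise it is weaker, since different seeds need not be joined to each other inside $C$.

**Strategies and waste.** A strategy knows $G$ and $S$. It queries nodes outside $S$ one at a time and learns whether each lies in the hidden community $C$. The *found set* consists of $S$ and the nodes answered positively.

For a target $t\ge1$, the run is *finished* once it has found $\min(t,|C\setminus S|)$ nodes outside $S$. The strategy need not know that it has finished. Let $\mathrm{waste}_t(C)$ be the number of negative answers up to that point, and define
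$$\mathrm{OPT}(t,c)=\min_{\text{randomized strategies}}\ \ \max_{\text{communities } C:\ \partial C\le c}\ \mathbb E[\mathrm{waste}_t(C)].$$

A *snowball* strategy queries only neighbors of the found set. Its waste is always at most $\partial C$, as in [15].

**Obstructions.** For an integer $w\ge1$, a *$(t,c,w)$-obstruction* consists of a community $P$, sets $Q\supseteq P$ and $B\supseteq P$, and pairwise disjoint sets $Y_1,\dots,Y_w$, such that:

- (a) $s:=t-|Q\setminus S|\ge1$;
- (b) $\partial B\le c$ and $\sum_{v\in B\setminus Q}\kappa_P(v)\le c\lceil s/w\rceil$;
- (c) each $Y_i$ has $\partial Y_i\le c$ and contains a node $y_i\notin B$ that has a neighbor in $P$.

Informally, a searcher who is given $Q$ still needs $s$ members. By (b), an adversary can afford to cut off each further node of $B$ with probability about $w/s$. By (c), there are $w$ separate places where a last member could be hiding. Let $\mathrm{obs}(t,c)$ be the largest $w$ for which an obstruction exists, or $0$ if there is none.

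## 3. RESULTS: ONE ALGORITHM FOR ALL GRAPHS

**A motivating example.** Take adjacent seeds $s_1,s_2$ and $b$ decoy nodes, each adjacent to both seeds. Attach to $s_1$ a further $b^2$ disjoint paths, each with $t=b^2$ nodes. Let $C$ contain everything except the decoys, so that $c=2b$.

Neighbor counting queries all the decoys first and wastes $c/2$. For large $b$, so does querying by PageRank with any fixed probability of restarting at the found set. Indeed, each decoy receives PageRank $\Omega(1/b)$ from $s_2$, while by symmetry each path node has at most $1/b^2$.

A better strategy follows a random path, and draws again if the path is blocked. Its expected waste is at most $1$ on every community with boundary at most $b^2/2$. Our algorithm finds such opportunities in any graph.

**General theorems.**

THEOREM 1. *There are an absolute constant $K$ and a randomized snowball algorithm, with input $(G,S)$ and expected running time polynomial in $n+m$, such that for every community $C$ and every target $t$,*
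$$\mathbb E[\mathrm{waste}_t(C)]\le K\big(\mathrm{OPT}(t,K\,\partial C)+1\big).$$

With a budget of $k$ queries, the algorithm finds at least $\min(k-\mathrm{waste}_k(C),\,|C\setminus S|)$ new members. This is the guarantee of [15, Theorem 1] with $c$ replaced by a quantity that is never larger. In the example above, its expectation is $O(1)$.

Theorem 1 follows from the next two statements.

THEOREM 2. *The algorithm of §4 is a snowball strategy and runs in expected polynomial time. For every community $C$ and every $t$,*
$$\mathbb E[\mathrm{waste}_t(C)]\le300\,\mathrm{obs}(t,37\,\partial C)+150.$$

THEOREM 3. *For all $t$ and $c$, we have $\mathrm{OPT}(t,18c)\ge(\mathrm{obs}(t,c)-7)/16$.*

Together they bound the expected waste by $4800\,\mathrm{OPT}(t,666\,\partial C)+2250$. We have not optimized the constants. They also show that obs and OPT determine each other, up to constant factors in value and boundary size and an additive constant.

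The obstruction gives explicit bounds as well.

COROLLARY 4. *Let $C$ be a community with $\partial C=c$ in an $h$-edge-connected graph. Suppose that every superset of $S$ with boundary at most $37c$ has at least $M$ non-seed nodes, where $M\ge2t$ and $hM\ge148c$. Then the algorithm's expected waste is $O(1+ct/(hM))$.*

PROOF. In a $(t,37c,w)$-obstruction, $|B\setminus Q|\ge M/2$. Condition (b) gives $hM/2\le37c(t/w+1)$, so $w\le148ct/(hM)$. Apply Theorem 2. ∎

## 4. RESULTS: THE ALGORITHM

### 4.1 Trees and walks

We use a theor of Bang-Jensen, Frank and Jackson [3]. A polynomial-time construction is given by Post and Swamy [17].

> Let a directed multigraph have a root $r$, and let every other node have in-degree at least its out-degree. For every integer $\lambda\ge1$, there are $\lambda$ arc-disjoint out-trees rooted at $r$ such that each node $v\ne r$ lies in $\min(\lambda,k_v)$ of them. Here $k_v$ is the largest number of arc-disjoint paths from $r$ to $v$.

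Given a set $P$ of known members, contract $P$ to a root and replace each edge by two opposite arcs. We obtain a *packing* of $\lambda$ rooted trees in which each edge lies in at most two trees and each $v\notin P$ lies in exactly $\min(\lambda,\kappa_P(v))$ trees.

To *follow* a walk from a known member, we move along it and query each unqueried node, stopping if we meet a non-member. Meeting a non-member, whether new or already known, is a *collision*. A walk collides only if it uses an edge of $\delta(C)$. A walk may enter and leave the root at different nodes of $P$.

To *flood* a tree $T$ from a known member, we explore that member's component in $T[C]$. Each tree edge leaving the component counts as one collision. Both operations query only neighbors of the found set.

### 4.2 Rounds

The algorithm runs rounds $w=1,2,4,\dots$, and halts when the found set has no unqueried neighbor. Round $w$ begins with the following step.

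**Probe.** Repeatedly query an unqueried neighbor $y$ of the found set that minimizes $\kappa_N(y)$, where $N$ is the current set of known non-members. Stop after $2w$ negative answers. Let $P$ be the found set at this point, and write $\kappa=\kappa_P$ for the rest of the round.

Next, let $\lambda$ descend through the powers of two, from the least one that is at least $m$ down to $1$. For each $\lambda$, compute a packing of $\lambda$ trees, put $H=\{v\notin P:\kappa(v)\ge\lambda\}$, and perform Sweep and then Harvest. End the round at once if these steps accumulate a total of $48w$ collisions.

**Sweep.** Choose a uniformly random tree $T$ of the packing; it contains all of $H$. Flood $T$ from the root. While there are $2\lambda w$ edge-disjoint paths from $P$ to the nodes of $H$ outside the found set, follow one of these paths chosen uniformly at random. If it does not collide, flood $T$ from its last node.

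**Harvest.** Let $Q$ be the found set after Sweep. Put $U=V\setminus(Q\cup H)$ and $F=16\lambda w$. Call an integer $\ell\ge1$ *feasible* if $F$ units can flow from $P$, with unit edge capacities, so that each $v\in U$ absorbs at most $\kappa(v)/\ell$ and no other node absorbs any. Skip Harvest if no $\ell$ is feasible. Otherwise take the largest feasible $\ell$, which is at most $n$, and decompose a corresponding flow into paths.

In each tree, fix a depth-first tour and list the nodes of $U$ in order of first visit. The *window* of a listed node $v$ consists of $v$ and the next $\ell-1$ listed nodes, or fewer if the list ends. A *trip* has three steps.

1. Choose a flow path with probability proportional to its flow. Let $v$ be its last node.
2. Choose uniformly one of the $\kappa(v)$ trees containing $v$.
3. Follow the walk formed by the flow path and then that tree's tour, from the first visit of $v$ to the first visit of the last node in its window.

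Make independent trips until $w\ell$ new members have been found.

### 4.3 Analysis

Fix a community $C$ and a target $t$, and put $c=\partial C$. In Lemmas 6 and 7 we disregard the collision limit.

LEMMA 5. *Suppose the run is unfinished after Probe in round $w$. Then $c\ge2w$. Moreover, there are $w$ disjoint sets, each with boundary at most $4c$ and each containing a non-member adjacent to $P$.*

PROOF. Let $y_1,\dots,y_{2w}$ be the nodes answered negatively in Probe. They are distinct non-members adjacent to $P\subseteq C$, so $c\ge2w$.

When $y_i$ was chosen, some unqueried member $y$ was adjacent to the found set, and the set $C$ shows that $\kappa_N(y)\le c$. Hence $\kappa_N(y_i)\le c$. So some set $X_i$ with $\partial X_i\le c$ contains $y_i$ and none of $y_1,\dots,y_{i-1}$.

Delete the at most $2wc$ edges of $\bigcup_i\delta(X_i)$. The nodes $y_i$ now lie in distinct components, whose boundaries in $G$ sum to at most $4wc$. At least $w$ of these components have boundary at most $4c$. ∎

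LEMMA 6. *If $\lambda\ge c/w$, then Sweep has at most $4c/\lambda$ collisions in expectation.*

PROOF. Let $Z$ count the edges of $T$ in $\delta(C)$, so that $\mathbb EZ\le2c/\lambda$. Each successful path ends at a previously unknown member, so all floods explore different components of $T[C]$. The floods therefore have at most $Z$ collisions in total. At most $Z$ components miss the root, so there are also at most $Z$ successful paths.

At each attempt, at most $c$ of the $2\lambda w$ paths meet $\delta(C)$. Conditional on the past, success is at least as likely as collision. The expected number of colliding paths is thus at most $\mathbb EZ$. ∎

LEMMA 7. *If $\lambda\ge c/w$, then Harvest ends almost surely and has at most $2c/\lambda$ collisions in expectation.*

PROOF. Let $x(v)\le\kappa(v)/\ell$ be the flow absorbed at $v$. A trip selects any given pair of a tree and a listed node $v$ with probability
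$$\frac{x(v)}{F\kappa(v)}\le\frac1{\ell F}.$$
We bound three ways in which a trip can go badly.

*It collides.* The flow path meets $\delta(C)$ with probability at most $c/F$. Each edge is traversed at most four times in all the tours together, and each traversal belongs to the walks of at most $\ell$ windows. So the total probability of collision is at most $5c/F\le5/16$.

*Its window has fewer than $\ell$ nodes.* There are at most $\lambda\ell$ such windows, so this has probability at most $\lambda/F\le1/16$.

*At least $\ell/2$ nodes of its window were found before the trip.* Each node of $U$ lies in at most $\lambda\ell$ windows, and fewer than $w\ell$ nodes of $U$ have been found. The expected overlap is at most $w\ell\lambda/F=\ell/16$, so this has probability at most $1/8$.

Thus each trip finds more than $\ell/2$ new members with conditional probability at least $1/2$. Harvest ends by the time $2w$ trips have done so, which takes at most $4w$ trips in expectation. By Wald's identity, the expected number of collisions is at most $4w\cdot5c/F\le2c/\lambda$. ∎

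PROOF OF THEOREM 2. Let $w>\mathrm{obs}(t,37c)$. We claim that the run is finished by the end of round $w$ with probability at least $3/4$, conditional on the earlier rounds.

Suppose it is unfinished after Probe. Let $\lambda^*$ be the least power of two that is at least $c/w$. By Lemma 5 we have $2\le c/w\le m$. So $\lambda^*$ is one of the values in the round, and $\lambda^*w\le2c$.

Without the collision limit, the expected number of collisions through the value $\lambda^*$ is at most
$$\sum_{\lambda=\lambda^*,\,2\lambda^*,\dots}6c/\lambda\le12w.$$
With probability at least $3/4$, the round therefore completes the value $\lambda^*$ within its limit. Suppose that it does, and that the run is still unfinished. We exhibit an obstruction.

Take $H$, $Q$ and $U$ from the steps for $\lambda^*$, and let $s=t-|Q\setminus S|\ge1$. Since Sweep ended, Menger's theorem gives a set $B_1\supseteq P$ with
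$$\partial B_1<2\lambda^*w\le4c,\qquad B_1\cap H\subseteq Q.$$

Harvest found fewer than $s$ members. So either it was skipped or its largest feasible $\ell$ satisfied $w\ell<s$. In both cases $\lceil s/w\rceil$ is infeasible. The max-flow min-cut theorem gives a set $B_2\supseteq P$ with
$$\partial B_2+\frac1{\lceil s/w\rceil}\sum_{v\in B_2\cap U}\kappa(v)<16\lambda^*w\le32c.$$

Put $B=C\cap B_1\cap B_2$. Then $\partial B\le37c$ and $B\setminus Q\subseteq B_2\cap U$. The set $P$ is a community because the algorithm is a snowball strategy. Together with the sets of Lemma 5, these form a $(t,37c,w)$-obstruction. This contradiction proves the claim.

Round $w$ wastes at most $50w$ queries. Let $w_0\le2\,\mathrm{obs}(t,37c)+1$ be the least power of two exceeding $\mathrm{obs}(t,37c)$. The expected waste is at most
$$50\Big(2w_0+\sum_{i\ge1}2^iw_0\,4^{-i}\Big)=150w_0.$$

It remains to bound the running time. A completed Probe queries $2w$ new nodes, so there are $O(\log n)$ rounds. Every attempt in Sweep collides or finds a new member. The last two estimates in Lemma 7 hold for all $\lambda$, so every trip collides or finds a new member with probability at least $13/16$. The expected number of walks is therefore polynomial, and each flow and packing is computed in polynomial time. ∎

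## 5. RESULTS: THE LOWER BOUND

Fix a $(t,c,w)$-obstruction. We may assume $w\ge8$, and we put $j=\lfloor w/8\rfloor$.

A randomized strategy is a distribution over deterministic ones. We extend each deterministic strategy arbitrarily so that, on any sequence of answers, it continues until all non-seed nodes have been queried.

### 5.1 A random community

Fix a total order on the subsets of $V$. For $v\in B\setminus Q$, let $X_v$ be the first set that attains $\kappa_P(v)$. Then
$$u\in X_v\text{ and }v\in X_u\quad\Longrightarrow\quad X_u=X_v. \tag{1}$$
Indeed, each of the two sets is a candidate for both nodes. Their boundaries are therefore equal, and neither can come first in the order.

For each edge $e$ of $G[B]$, let $n_e$ count the nodes $v\in B\setminus Q$ with $e\in\delta(X_v)$. Give $e$ the *arrival time* $\tau_e=n_ew/s$, breaking ties in a fixed way.

Now run the following process on $G[B]$. Initially $P$ is the *root cluster*, every other node is a cluster by itself, and all clusters are alive.

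- When an edge arrives and both its ends are alive, their clusters merge.
- Each living cluster other than the root cluster dies at rate $1$, regardless of its size.

Almost surely, $B$ ends up partitioned into the root cluster $D$ and a collection of dead clusters.

LEMMA 8. *The set $D$ is a community, and $\Pr[\partial D>17c]\le1/4$.*

PROOF. The root cluster grows from the community $P$ along edges, so $D$ is a community.

An edge $e$ of $G[B]$ can leave $D$ only if one of its ends was dead when it arrived. This has probability at most $\min(1,2\tau_e)\le2n_e\min(1,w/s)$. By (b), the expected number of such edges is at most
$$2\min(1,w/s)\,c\lceil s/w\rceil\le4c.$$
At most $c$ further edges leave $B$. Markov's inequality completes the proof. ∎

### 5.2 No strategy collects from it efficiently

LEMMA 9. *For any deterministic strategy run on $D$, the probability of $t$ positive answers before the $j$th negative answer is at most $1/8$.*

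PROOF. Let $z=e^{-1/4}$. Form an auxiliary set $D'$ by adding each dead cluster to $D$ independently with probability $z$. Call a transcript of the strategy *winning* if it ends at its $t$th positive answer and has fewer than $j$ negative answers. We show that every winning transcript $\pi$ satisfies
$$\Pr[\pi\text{ occurs on }D]\le5^je^{-w/2}\Pr[\pi\text{ occurs on }D']. \tag{2}$$
At most one winning transcript occurs on any set. Summing (2) therefore bounds the probability in the lemma by $5^{w/8}e^{-w/2}$, which is at most $1/8$ for $w\ge8$.

Fix a winning $\pi$ that has positive probability on $D$. Let $W$ be its positive nodes outside $P$, and let $N$ be its negative nodes inside $B$. Both $D$ and $D'$ lie between $P$ and $B$, so $\pi$ occurs on either set exactly when that set contains $W$ and avoids $N$. By (a), $|W\setminus Q|\ge s$.

**A protected process.** Treat $P$ as a single node $r$. Give every other node an independent Poisson clock of rate $1$, and order these nodes with $W$ first. Realize the process of §5.1 by killing a non-root cluster when the clock of its first node rings. The law of the process does not depend on the order. Call this the *real process*.

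The *protected process* uses the same clocks but ignores those of $W$. Call a cluster of it *anchored* if it meets $W\cup\{r\}$. Anchored clusters never die. Define
$$L=\int_0^\infty\#\{\text{anchored non-root clusters at time }\theta\}\,d\theta,$$
which may be infinite. Let $A$ be the event that all of $N$ dies in the protected process. Both $L$ and $A$ are determined by the clocks outside $W$, which we denote by $\mathcal F$.

The two processes agree until a clock of $W$ rings while its node is first in an anchored non-root cluster. Such a ring kills a node of $W$ in the real process. Given $\mathcal F$, the probability that it never happens is $e^{-L}$. Hence
$$\Pr[\pi\text{ occurs on }D]\le\mathbb E[\mathbf 1_Ae^{-L}]. \tag{3}$$

**The integral $L$ is at least $w$.** For a set $X$, put
$$a(X)=\frac ws\,\big|\{v\in B\setminus Q:X_v=X\}\big|.$$
Before time $a(X_v)$, no edge of $\delta(X_v)$ has arrived. The cluster of $v$ then lies inside $X_v$, and in particular is not the root cluster.

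Choose one representative $v\in W\setminus Q$ for each distinct set among $\{X_v:v\in W\setminus Q\}$. By (1), at time $\theta$ the representatives with $a(X_v)>\theta$ lie in distinct anchored non-root clusters. Integrating gives
$$L\ge\sum_{\text{representatives }v}a(X_v)\ge\frac ws|W\setminus Q|\ge w. \tag{4}$$

**Comparing the processes.** Give each node of an anchored cluster an *owner* in $W\cup\{r\}$. Each node of $W\cup\{r\}$ owns itself. When an edge $xy$ merges an unanchored cluster containing $y$ into an anchored cluster containing $x$, all nodes of the former receive the owner of $x$. Owners never change. At all times:

- (i) every unanchored cluster of the protected process, living or dead, is a cluster of the real process in the same state;
- (ii) if a node's owner is alive in the real process, then the two lie in the same real cluster.

We check these by induction over events, noting that nodes in a common cluster never separate.

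A ring that kills an unanchored cluster does so in both processes, and other rings leave such clusters alone. An edge with an end that is dead in the protected process has no effect in either process. An edge between living unanchored clusters merges them in both.

Next suppose that $xy$ joins an anchored node $x$ to a living unanchored cluster. That cluster ceases to be unanchored. If the owner of $x$ is alive in the real process, then by (ii) so is $x$, and the cluster joins the owner's real cluster too. Finally, an edge between anchored nodes affects no owner and no unanchored cluster. This proves (i) and (ii).

**Few dead clusters meet $W$.** Let $R$ be the final number of dead clusters of the real process that meet $W$. We claim that
$$\mathbb E[R\mid\mathcal F]\le2L. \tag{5}$$

Assume $L<\infty$. Whenever an edge merges two anchored clusters, draw a *link* between the owners of its ends, labeled with the edge's arrival time. The links are determined by $\mathcal F$ and form a tree on $W\cup\{r\}$. The number of anchored non-root clusters at time $\theta$ equals the number of labels exceeding $\theta$. So the labels sum to $L$.

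Say that a link *fails* if one of its ends is dead in the real process when the link is drawn. By (ii), the ends of every other link finish in the same real cluster. Deleting $f$ failed links leaves $f+1$ subtrees, one of which contains $r$. Thus $R\le f$.

While a node of $W$ lies in a living non-root real cluster, that cluster uses a clock of $W$. Which clock it uses is determined by the past, and these clocks are independent of $\mathcal F$. Given $\mathcal F$, the node is therefore dead by time $\theta$ with probability at most $\theta$. A link with label $\theta$ fails with probability at most $2\theta$, which proves (5).

**Restoring the dead clusters.** On the event $A$, statement (i) shows that every node of $N$ lies in a dead real cluster disjoint from $W$. Then $\pi$ occurs on $D'$ provided that the $R$ dead clusters meeting $W$ are added and the at most $j$ clusters meeting $N$ are not. Using $1-z\ge1/5$, then Jensen's inequality with (5), and then (4), we get
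$$\Pr[\pi\text{ occurs on }D']\ge5^{-j}\,\mathbb E[\mathbf 1_Az^R]\ge5^{-j}\,\mathbb E[\mathbf 1_Ae^{-L/2}]\ge5^{-j}e^{w/2}\,\mathbb E[\mathbf 1_Ae^{-L}].$$
Together with (3), this proves (2). ∎

### 5.3 Hiding a last member

A strategy could still finish by exhausting $D$. Condition (c) lets us prevent this.

PROOF OF THEOREM 3. Choose $I$ uniformly from $\{1,\dots,w\}$, independently of $D$. Let $C^*$ be the set of nodes joined to $S$ inside $D\cup Y_I$. This is a community that contains $D$ and $y_I$, and $\partial C^*\le\partial D+c$.

Run a deterministic strategy on $D$ through its $j$th negative answer. That answer exists, since $y_1,\dots,y_w\notin D$. By Lemmas 8 and 9 and the disjointness of the $Y_i$, the following events hold together with probability at least $1-\frac14-\frac18-\frac18=\frac12$:

1. $\partial C^*\le18c$;
2. fewer than $t$ answers have been positive;
3. none of the $j$ negative nodes lies in $Y_I$.

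In that case the run on $C^*$ has the same transcript. It has found fewer than $t$ members and has not found $y_I$, so it is unfinished after $j$ negative answers.

Now average over the coins of any randomized strategy. Some community with boundary at most $18c$ makes it waste at least $j$ queries with probability at least $1/2$. Hence $\mathrm{OPT}(t,18c)\ge j/2\ge(w-7)/16$. ∎

## 6. RELATED WORK

The problem, the parameter $c$ and the snowball bound are due to Kloumann and Kleinberg [15]. We know of no earlier algorithm for their problem that is competitive on each graph. Most theory for seed sets has no membership oracle. Andersen, Chung and Lang [2] use PageRank to find sets of low conductance, and Kloumann, Ugander and Kleinberg [16] derive it as a classifier for block models.

Bayesian active search [9, 19] also seeks positive examples, but under a known prior. Jiang et al. [13] prove that, for general priors, efficient policies cannot approximate the optimum within a constant factor. Choo et al. [6] give a policy that is optimal among frontier policies on forests. Our guarantee needs no prior and holds on every graph, at the price of enlarging the boundary in the benchmark. Sabato, Sarwate and Srebro [18] charge only for negative labels, with the different goal of learning a classifier.

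Active learning on graphs charges for every label. Afshani et al. [1] and Dasarathy, Nowak and Zhu [8] study the identification of a cut. Guillory and Bilmes [11] select labels in advance to control prediction error, and John, Meierhans and Probst Gutenberg [14] give an approximation algorithm for that objective. Closest in spirit is the work of Cesa-Bianchi et al. [4], whose label selection algorithm is optimal up to constants on every tree.

Besides the packing theorem [3, 17], our proofs borrow several ideas. Traversing a random tree in depth-first order is used for online prediction in [5]. The count in Lemma 5 is familiar from multiterminal cuts [7]. Integrating the number of active clusters over time is the accounting of Goemans and Williamson [10]. Relabeling clusters independently, as we do to form $D'$, comes from Häggström's divide-and-color model [12].

## 7. CONCLUSION

For communities whose members are connected to the seeds, one snowball algorithm serves every graph, target and boundary size. Its expected waste is within a constant factor and an additive constant of the optimum for a constant-factor larger boundary. Up to the same losses, that optimum is the size of the largest obstruction.

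Three questions remain. Our constants are large, and we do not know whether a polynomial-time algorithm can avoid enlarging the boundary. We do not compete with strategies that receive further promises, such as a lower bound on $|C|$ or a guarantee that separate seeds are joined inside $C$. Finally, our queries stay next to known members but are planned using the whole graph, and it would be useful to know how much of the graph must be examined.
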